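\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Env{\mathcal{E}}
\def\Reg{\mathrm{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{No-Regret Learning under Gross Substitutes\\ Is Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Random Utility Model (RUM), good news about one alternative never makes another alternative more likely to be chosen. We determine what this gross substitutes property costs a decision maker who learns from experience. When payoffs are linear in known attributes of bounded Euclidean norm, Follow the Regularized Leader has regret at most $\sqrt T$ over $T$ periods, whatever the number of alternatives. We prove that the best such guarantee compatible with gross substitutes is $(\pi+o(1))\,T/\ln T$. The lower bound allows any dependence on the history, the horizon and the attributes, and it assumes no utility representation. If choice depends only on cumulative payoffs, even Hannan consistency is lost when there are infinitely many alternatives. For these rules the optimal regret with $D$ attributes is $\min\{T,D^{1/4}\sqrt T\}$ up to a factor of order $(\ln D)^{1/4}$, and probit attains it. Fast learning therefore requires treating some mutually exclusive alternatives as complements.
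\end{abstract}

\maketitle

\section{Introduction}\label{s1}

The random utility model (RUM) describes a decision maker (DM) who picks the alternative with the highest realized utility. Correlation between the utilities lets it describe similarity between alternatives, as in the nested logit and probit models. Melo \cite{Melo} places the RUM in an online decision problem. In his Social Surplus Algorithm (SSA), the DM adds preference shocks to cumulative payoffs and chooses the leader. He shows that many correlated models are Hannan consistent \cite{Hannan}, also under recency bias, and that the SSA is an instance of Follow the Regularized Leader (FTRL). He proposes the RUM as an economic foundation for FTRL.

This raises the question of how much of the power of FTRL such a foundation can deliver. The main strength of FTRL is that it exploits structure. Suppose that alternatives are bundles of attributes \cite{Lancaster} and that payoffs are linear in these attributes. Then FTRL learns at a rate that depends neither on the number of alternatives nor on the number of attributes. One would hope that a well chosen correlation pattern, perhaps combined with a well chosen form of memory, does the same.

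We show that none does, and that the reason is more basic than random utility. The SSA and its recency-biased versions satisfy \emph{gross substitutes} (GS): improving the payoff record of some alternatives does not raise the probability of choosing any other. So do many rules that are not RUMs. This qualitative property alone makes learning exponentially slow. We make three contributions.

First, we find the optimal regret under GS, including the leading constant (Theorem \ref{main}). It is $(\pi+o(1))T/\ln T$, against $\sqrt T$ for FTRL. To guarantee average regret $\varepsilon$, an unrestricted DM needs $\varepsilon^{-2}$ periods, while a DM who obeys GS needs $e^{(\pi+o(1))/\varepsilon}$. The lower bound is the main result of the paper. It covers every GS map from payoff histories to choice probabilities, including maps designed for the attributes and the horizon at hand.

Second, we study rules that respond to cumulative payoffs only, as the SSA does. We determine their optimal regret up to the fourth root of a logarithm (Theorem \ref{score}). To that accuracy, the random-coefficients probit model is optimal among all of them. With countably many alternatives, there is a problem in which FTRL has regret $O(\sqrt T)$ and none of them is Hannan consistent (Corollary \ref{hannan}).

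Third, we give a method for proving regret lower bounds from a behavioral axiom. A GS rule need not have a shock distribution or a convex potential, so neither is available for the analysis. We compare the actual history with one that contains a chain of decoys, each of which the DM almost never chooses (Lemmas \ref{two}--\ref{rot}).

Section \ref{s2} sets up the model. Section \ref{s3} states the main theorem and explains the method. Section \ref{s4} treats the SSA and other score-based rules. Section \ref{s5} reviews related work and Section \ref{s6} concludes. All proofs are in Appendix \ref{proofs}.

\smallskip
\noindent\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The set of probability vectors on $A$ is $\Delta(A)$. For $x\in\Delta(A)$ and $B\subseteq A$ we put $x[B]=\sum_{a\in B}x_a$. Inequalities, maxima and minima of arrays are taken entry by entry. The letters $c$ and $C$ denote positive absolute constants.

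\section{Online decision problems and gross substitutes}\label{s2}

Let $A$ be a finite set of $N\ge2$ alternatives. In period $t=1,\dots,T$ the DM chooses $x_t\in\Delta(A)$, observes a payoff vector $u_t\in[-1,1]^A$ and earns $\langle x_t,u_t\rangle$. A \emph{history} is a finite sequence $H=(u_1,\dots,u_t)$ of such vectors. The \emph{record} of alternative $a$ is $H(a)=(u_1(a),\dots,u_t(a))$. A \emph{learning rule} is a Borel map $x$ from histories to $\Delta(A)$, and it plays $x_t=x(u_1,\dots,u_{t-1})$. The cumulative payoff vector is $\theta_t=u_1+\dots+u_t$.

\subsection{Alternatives with attributes}

\begin{definition}
An \emph{environment} $\Env$ consists of a set $A$ and attribute vectors $v_a\in\RR^D$ with $|v_a|\le1$. A payoff vector is \emph{feasible} if it has the form $u(a)=\langle v_a,y\rangle$ with $|y|\le1$. The regret of a rule $x$ in $\Env$ is
\[
\Reg_T(x,\Env)=\sup_{u_1,\dots,u_T\text{ feasible}}\Big\{\max_{a\in A}\theta_T(a)-\sum_{t=1}^T\langle x_t,u_t\rangle\Big\}.
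\]
\end{definition}

The vector $y$ gives the current value of each attribute. The DM knows $\Env$ and $T$, and her rule may depend on both. Our benchmark is the following standard bound (see \cite{SS}).

\begin{proposition}\label{ftrl}
In every environment, the FTRL rule
\begin{equation}\label{eq:ftrl}
x_{t+1}\in\arg\max_{x\in\Delta(A)}\Big\{\langle\theta_t,x\rangle-\frac\eta2\Big|\sum_a x_av_a\Big|^2\Big\}
\end{equation}
with $\eta=\sqrt T$ has regret at most $\sqrt T$.
\end{proposition}

\subsection{The gross substitutes property}

\begin{definition}\label{def:gs}
A learning rule satisfies \emph{gross substitutes} (GS) if, for all histories $H\le H'$ of the same length and all $a\in A$,
\[
H(a)=H'(a)\quad\Longrightarrow\quad x_a(H')\le x_a(H).
\]
In the same way, a map $q$ from score vectors in $\RR^A$ to $\Delta(A)$ satisfies GS if $z\le z'$ and $z(a)=z'(a)$ imply $q_a(z')\le q_a(z)$.
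\end{definition}

The definition restricts only the sign of cross effects. It does not require continuity, stationarity or equal treatment of alternatives.

\begin{proposition}\label{examples}
The following rules satisfy GS. All their ingredients may vary with the period.
\begin{itemize}
\item[i)] Random utility rules: the DM chooses a maximizer of $V_a(H(a),\epsilon)$ and breaks ties by a fixed order. Here each $V_a$ is nondecreasing in the record, and $\epsilon$ is any random element whose law does not depend on $H$.
\item[ii)] Additive perturbed utility rules: $x(H)$ maximizes $\sum_a\{x_aV_a(H(a))-c_a(x_a)\}$, where each $V_a$ is nondecreasing and each $c_a$ is continuous and strictly convex on $[0,1]$.
\item[iii)] Mixtures of GS rules with weights that do not depend on $H$.
\end{itemize}
\end{proposition}

Part i) contains the SSA with any joint law of the shocks, hence all probit and generalized extreme value models. It contains the three forms of recency bias in \cite{Melo}, and any other nonnegative weighting of the past. It also contains rules whose noise is built from the observed payoffs, such as sampled fictitious play \cite{LT} and dropout \cite{EKW}. Part ii) contains FTRL with separable regularizers, which need not have a random utility representation \cite{FIS}.

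\begin{example}
The rule (\ref{eq:ftrl}) violates GS. Take three alternatives with scalar attributes $-1,0,1$, and let $\eta>3/2$. At $\theta=(0,1,0)$ the rule chooses the middle alternative for sure. At $\theta=(0,1,3)$ it chooses the first with probability $\frac12-\frac{3}{4\eta}$. Good news about the third alternative makes the first one useful as a hedge.
\end{example}

\section{The regret of gross substitutes learning}\label{s3}

Our main result implies that violations of this kind cannot be avoided by any rule that learns at a polynomial rate in all environments.

\begin{theorem}\label{main}
As $T\to\infty$,
\[
\sup_{\Env}\ \inf_{x\text{ satisfying GS}}\Reg_T(x,\Env)=(\pi+o(1))\frac{T}{\ln T}.
\]
More precisely:
\begin{itemize}
\item[i)] For all large $T$ there is an environment $\Env_T$, with $\ln N=O(T^2\ln^6T)$, in which every GS rule has regret at least $(\pi-o(1))T/\ln T$. The $o(1)$ term does not depend on the rule.
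\item[ii)] For every $T\ge3$ there is a random utility rule that makes no use of the attributes and has regret at most $(\pi+2/\ln T)\,T/\ln(T/\ln T)$ in every environment.
\end{itemize}
\end{theorem}

We make three comments. First, the environment in part i) is fixed before the rule is designed, so the bound is not caused by a misspecified correlation structure. Together, the two parts say that knowing the attributes is asymptotically worthless, in the worst case, to a DM who obeys GS.

Second, the number of alternatives has to be large. By Theorem \ref{score}ii) below, a lower bound of order $T/\ln T$ requires $\ln N\ge cT^2/\ln^4T$. Thus $\ln N$ in part i) is minimal up to logarithmic factors.

Third, part ii) is a short consequence of Hilbert's inequality. We include it to show that part i) is sharp, and we claim no novelty for it.

\subsection{Chains of decoys}

The lower bound rests on three lemmas. The first is a form of the weak axiom of stochastic revealed preference \cite{BDP}. It compares two histories that need not be ordered.

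\begin{lemma}\label{two}
Let $x$ satisfy GS, and let $H,H'$ have the same length. Let $B,Z\subseteq A$ be disjoint, with $H(a)\le H'(a)$ on $B$ and $H'(a)\le H(a)$ on $Z$. Then $x(H)[B]\le x(H')[A\setminus Z]$.
\end{lemma}

The second controls choice when many score vectors are superimposed. We think of $z_0$ as a target and of $z_1,\dots,z_J$ as decoys. Each decoy is compared only with its parent.

\begin{lemma}\label{decoy}
Let $q$ satisfy GS on a set of score vectors that is closed under maxima. Let $z_0,\dots,z_J$ be in this set, and give each $j\ge1$ a parent $j^-<j$. Put $z=\max_jz_j$ and $Z=\{a:z(a)=z_0(a)\}$. Then
\[
q(z_0)[A\setminus Z]\le q(z)[A\setminus Z]\le\sum_{j=1}^Jq(z_j)\big[\{a:z_j(a)>z_{j^-}(a)\}\big].
\]
\end{lemma}

In the $j$th term on the right, the DM sees $z_j$ alone and does not know where its parent lies. In high dimension this makes the term very small, as the third lemma shows.

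\begin{lemma}\label{rot}
Let $d\ge3$. Let $e,e'$ be random unit vectors in $\RR^d$ whose joint law is invariant under orthogonal maps and whose angle is at most $\alpha$. Let $f_a$, $a\in A$, be polynomials of degree at most two on $\RR^d$, with $\|\nabla^2f_a\|\le K$ and with $|\nabla f_a|\le K$ on the unit sphere. If $\mu(e)\in\Delta(A)$ depends on $e$ only, then for all $\lambda>0$,
\[
\EE\,\mu(e)\big[\{a:f_a(e)-f_a(e')>K(\alpha^2+\alpha\lambda)\}\big]\le\exp\big(-(d-1)\lambda^2/2\big).
\]
\end{lemma}

To see how the lemmas fit together, picture the alternatives as points of a sphere and past payoffs as a landscape with several distant hills. Suppose one hill has always been slightly higher than another. Join them by a chain of decoy hills, each a little lower than its parent. By Lemma \ref{rot}, a drop of order $n^{-2}$ per step suffices when there are $n$ steps and the dimension is large. The total drop is then only of order $1/n$, so the chain covers the lower hill. By Lemma \ref{decoy} the DM avoids the decoys. By Lemma \ref{two} she avoids the lower hill in the actual history as well.

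A GS learner therefore cannot hedge between hills of nearly equal height. Nature exploits this by removing the highest hill in each period. Making these payoffs linear in attributes costs a factor of about $(\ln T)/\pi$.

\subsection{Weaker forms of the axiom}

Definition \ref{def:gs} requires exact inequalities. It also refers to all bounded histories, since a discrete choice model specifies behavior at all of them. Neither feature drives the result.

\begin{proposition}\label{robust}
The lower bound of Theorem \ref{main}i) remains true under either of the following weaker assumptions.
\begin{itemize}
\item[i)] We have $x(H')[B]\le x(H)[B]+T^{-3}$ whenever $H\le H'$ and the records of all alternatives in $B$ are unchanged.
\item[ii)] GS holds for histories with payoff vectors in a certain set $\mathcal U_T$. This set contains the payoffs that force the lower bound, and some unrestricted rule has regret $O(\sqrt T\ln^{5/2}T)$ against all sequences from $\mathcal U_T$.
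\end{itemize}
\end{proposition}

By part ii), a fast learner must display complementarity between two histories that can both occur in an easily learnable problem.

\section{The SSA and other score-based rules}\label{s4}

A rule is \emph{score-based} if $x_t=q_t(\theta_{t-1})$ for Borel maps $q_t:\RR^A\to\Delta(A)$. We call it a GS score-based rule if every $q_t$ satisfies GS. The SSA is of this form, even when the law of the shocks changes arbitrarily over time. For these rules the loss is larger.

\begin{theorem}\label{score}
\leavevmode
\begin{itemize}
\item[i)] For every large $d$ there is an environment with $N=2^d+1$ alternatives and $D\le Cd$ attributes in which, for all $T$, every GS score-based rule has regret at least
\[
c\min\Big\{T,\ \Big(\frac d{\ln d}\Big)^{1/4}\sqrt T\Big\}.
\]
\item[ii)] In every environment, the SSA with shocks $\eta\langle v_a,\gamma\rangle$, where $\gamma$ is standard normal in $\RR^D$ and $\eta$ is suitably chosen, has regret at most $2\min\{D,2\ln N\}^{1/4}\sqrt T$.
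\end{itemize}
\end{theorem}

Part ii) is the known bound for Gaussian smoothing \cite{ALST}. Part i) shows that its dependence on $D$ and on $N$ cannot be materially improved by any other shock distribution, any nesting structure or any separable regularizer.

The definitions extend without change to countable $A$ with attributes in the unit ball of $\ell^2$. Recall that a rule is Hannan consistent if $\max_a\theta_T(a)-\sum_{t\le T}\langle x_t,u_t\rangle\le o(T)$ along every infinite feasible sequence.

\begin{corollary}\label{hannan}
There is a countable environment in which FTRL has regret $O(\sqrt T)$ at all horizons, and in which no GS score-based rule is Hannan consistent.
\end{corollary}

\section{Related literature}\label{s5}

Every additive RUM is a regularized choice rule, and the converse fails \cite{HS}. The papers \cite{ALST,Melo} use the first fact to bound regret. The failure of the converse concerns exact representation and says nothing about performance. Regularization itself is nearly optimal for all symmetric online linear problems \cite{SST,GSJ}. Theorem \ref{main} shows that this optimality depends on complementarity, already in the Euclidean case.

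The closest published lower bounds that we know of concern additive noise. Duchi, Bartlett and Wainwright \cite{DBW} show that the factor $D^{1/4}$ in their analysis of randomized smoothing is sharp. Pasechnyuk-Vilensky et al.\ \cite{PPTG} obtain the same factor for any convolution that must smooth all convex Lipschitz functions. The recent paper \cite{Aniso} gives problems in which isotropic Gaussian perturbations are suboptimal and anisotropic ones are optimal. Wei \cite{Wei} finds an obstacle to fixed perturbations in linear bandits. Our bounds differ in two ways. The rule may be tailored to the problem and may use the whole history. Moreover, it need not arise from a perturbation at all.

In demand theory, GS is the weak substitutes condition of \cite{BGH}. It is the analogue, for changes in payoffs, of the regularity condition of Block and Marschak \cite{BM}, whose best known violation is the decoy effect \cite{HPP}. Feng, Li and Wang \cite{FLW} point out that RUMs allow only substitution while regularized models allow complementarity. B\"orgers, Morales and Sarin \cite{BMS} study cross effects between actions in reinforcement learning. None of these papers asks whether complementarity is needed for low regret.

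We borrow two technical ideas. Moving along a random great circle, whose velocity is unpredictable from the current position, is the Maurey--Pisier approach to concentration of measure \cite{Pisier}. The factor $(\ln T)/\pi$ is the factorization norm of a triangular matrix of ones, computed by Mathias \cite{Mathias} through circulant matrices. The rule in Theorem \ref{main}ii) is in the spirit of the forecasters of \cite{Peng,FGMS}, which average over many time scales and attain logarithmic rates without using the geometry.

\section{Final remarks}\label{s6}

Substitution between mutually exclusive alternatives is usually regarded as a mild requirement of rational choice, and its violations as biases. For a DM who learns in a large structured choice set, the requirement is very costly. It raises the time needed to reach average regret $\varepsilon$ from $\varepsilon^{-2}$ to $e^{(\pi+o(1))/\varepsilon}$. A behavioral foundation for FTRL in general must therefore allow complementarity.

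Our results concern the worst environment. It remains open to characterize the environments in which GS is harmless. We also do not know whether the factor $(\ln d)^{1/4}$ in Theorem \ref{score} can be removed, or how the optimal regret of general GS rules depends on the dimension when the horizon is much longer.

\begin{thebibliography}{99}
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{Aniso} \emph{Anisotropic Gaussian follow-the-perturbed-leader for structured online learning}. arXiv:2612.49037.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BDP} T. Bandyopadhyay, I. Dasgupta and P. Pattanaik. Stochastic revealed preference and the theory of demand. \emph{J. Econom. Theory} 84, 1999.
\bibitem{BGH} S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2013.
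\bibitem{BM} H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960.
\bibitem{BMS} T. B\"orgers, A. Morales and R. Sarin. Expedient and monotone learning rules. \emph{Econometrica} 72, 2004.
\bibitem{DBW} J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{EKW} T. van Erven, W. Kot{\l}owski and M. Warmuth. Follow the leader with dropout perturbations. \emph{COLT}, 2014.
\bibitem{FLW} G. Feng, X. Li and Z. Wang. On substitutability and complementarity in discrete choice models. \emph{Oper. Res. Lett.} 46, 2018.
\bibitem{FGMS} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv preprint, 2025.
\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
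\bibitem{FIS} D. Fudenberg, R. Iijima and T. Strzalecki. Stochastic choice and revealed perturbed utility. \emph{Econometrica} 83, 2015.
\bibitem{GSJ} K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336.
\bibitem{Hannan} J. Hannan. Approximation to Bayes risk in repeated play. In \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957.
\bibitem{HS} J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2002.
\bibitem{HPP} J. Huber, J. Payne and C. Puto. Adding asymmetrically dominated alternatives: violations of regularity and the similarity hypothesis. \emph{J. Consumer Res.} 9, 1982.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{Lancaster} K. Lancaster. A new approach to consumer theory. \emph{J. Polit. Economy} 74, 1966.
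\bibitem{LT} Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. \emph{Games Econom. Behav.} 109, 2018.
\bibitem{Mathias} R. Mathias. The Hadamard operator norm of a circulant and applications. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
\bibitem{Melo} E. Melo. Learning in random utility models via online decision problems. arXiv preprint, December 2021.
\bibitem{PPTG} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v{c} and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
\bibitem{Peng} B. Peng. High dimensional online calibration in polynomial time. arXiv preprint, 2025.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.} 16, 2015.
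\bibitem{SS} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 2012.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. \emph{NIPS}, 2011.
\bibitem{Wei} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
\end{thebibliography}

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{ftrl}}
Let $y_t$ represent $u_t$, and put $Y_t=y_1+\dots+y_t$. Let $\Phi(Y)$ be the maximum of $\langle Y,m\rangle-\eta|m|^2/2$ over the convex hull of the $v_a$. The gradient of $\Phi$ is $1/\eta$-Lipschitz, and $\nabla\Phi(Y_{t-1})$ is the mean attribute vector under $x_t$. Since $\Phi(0)\le0$,
\[
\max_a\theta_T(a)-\frac\eta2\le\Phi(Y_T)\le\sum_t\langle x_t,u_t\rangle+\frac T{2\eta}.
\]
Now take $\eta=\sqrt T$.\qed

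\subsection{Proof of Proposition \ref{examples}}
Let $H\le H'$ and $H(a)=H'(a)$.

i) For each value of $\epsilon$, if $a$ is chosen under $H'$ then it is chosen under $H$.

ii) Let $\psi_b(s)$ maximize $s\xi-c_b(\xi)$ over $\xi\in[0,1]$. This function is nondecreasing. There is a multiplier $\nu$ with $x_b(H)=\psi_b(V_b(H(b))-\nu)$ for all $b$, and likewise a multiplier $\nu'$ for $H'$. If $x_a(H')>x_a(H)$, then $\nu'<\nu$. Then $x_b(H')\ge x_b(H)$ for all $b$, which is impossible because both vectors sum to one.

iii) The defining inequalities are linear in $x$.\qed

\subsection{Proof of Lemma \ref{two}}
The history $G=\min\{H,H'\}$ lies below both histories. It agrees with $H$ on $B$ and with $H'$ on $Z$. By GS, $x(H)[B]+x(H')[Z]\le x(G)[B]+x(G)[Z]\le1$.\qed

\subsection{Proof of Lemma \ref{decoy}}
Let $Z_j$ be the set of $a$ for which $j$ is the smallest index with $z_j(a)=z(a)$. These sets partition $A$, and $Z_0=Z$. We have $z\ge z_j$, with equality on $Z_j$, so GS gives $q(z)[Z_j]\le q(z_j)[Z_j]$. The case $j=0$ is the first inequality. For $j\ge1$ we have $z_j>z_{j^-}$ on $Z_j$, and summing over $j$ gives the second.\qed

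\subsection{Proof of Lemma \ref{rot}}
Write $e'=e\cos\beta+\xi\sin\beta$, where $\beta\le\alpha$ is the angle. By invariance we may take $\xi$ to be uniform on the unit sphere of $e^\perp$, given $(e,\beta)$. Taylor's formula gives
\[
f_a(e)-f_a(e')\le\langle\nabla f_a(e),e-e'\rangle+\tfrac12K\alpha^2\le K\alpha^2-\langle\nabla f_a(e),\xi\rangle\sin\beta.
\]
So the event in the lemma requires $-\langle\nabla f_a(e),\xi\rangle>K\lambda$. If $\xi$ is uniform on the unit sphere of $\RR^k$ and $|b|\le1$, then $\PP(\langle b,\xi\rangle>\lambda)\le\exp(-k\lambda^2/2)$ \cite[Lemma 2.2]{Ball}. Apply this with $k=d-1$, conditionally on $e$ and for each $a$, and average with the weights $\mu_a(e)$.\qed

\subsection{Proof of Theorem \ref{main}i)}
Throughout, $T$ is larger than an absolute constant.

\smallskip
\emph{Step 1: the alternatives.} Put
\[
M=T\lceil\ln T\rceil,\qquad p=20\ln M,\qquad n=\lceil56pM\rceil,
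\]
and let $d$ be the smallest multiple of $M$ with $d\ge1+8n^2\ln n$. Split the coordinates of $\RR^d$ into $M$ equal blocks, and let $\Pi$ shift the blocks cyclically. Then $\Pi$ is orthogonal, $\Pi^M$ is the identity, and $\Pi^g$ has trace zero for $0<g<M$.

Call a unit vector $e$ \emph{spread} if $\langle e,\Pi^ge\rangle\le1/20$ for all $0<g<M$. We write $e_g=\Pi^ge$. If $e$ is spread, so is each $e_g$. For a uniform unit vector $e$ and a symmetric matrix $W$ of trace zero, $\EE\langle e,We\rangle^2=2\operatorname{tr}(W^2)/(d(d+2))$. Taking for $W$ the symmetric part of $\Pi^g$ gives $\EE\langle e,\Pi^ge\rangle^2\le2/d$. By Chebyshev's inequality,
\begin{equation}\label{eq:spread}
\PP(e\text{ is spread})\ge1-800M/d\ge1/2.
\end{equation}

Let $A$ be a maximal $1/p$-separated set of spread vectors. Every spread vector is within distance $1/p$ of $A$. A volume comparison gives $N\le(3p)^d$, so $\ln N=O(T^2\ln^6T)$.

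For unit vectors $a$ and $e$, define the hill centered at $e$ by
\[
\kappa(a,e)=\exp\big(p(\langle a,e\rangle-1)\big)=\exp(-p|a-e|^2/2).
\]
Let $e$ be spread and suppose $\langle a,e_g\rangle\ge0.9$. For every other $g'\in\{1,\dots,M\}$ we then have $\langle a,e_{g'}\rangle\le1/20+\sqrt{0.2}<0.5$. Therefore
\begin{equation}\label{eq:cross}
\langle a,e_g\rangle\ge0.9\quad\Longrightarrow\quad\sum_{g'\ne g}\kappa(a,e_{g'})\le M\exp(-0.4p)\,\kappa(a,e_g)=M^{-7}\kappa(a,e_g).
\end{equation}
On the other hand,
\begin{equation}\label{eq:far}
\langle a,e_g\rangle<0.9\quad\Longrightarrow\quad\kappa(a,e_g)\le M^{-2}.
\end{equation}
In particular $\sum_{g=1}^M\kappa(a,e_g)\le2$ for every $a$.

\smallskip
\emph{Step 2: the payoffs and the attributes.} Let $h$ be the $M$-periodic function on the integers with $h(g)=1-g/M$ for $1\le g\le M$. For a spread vector $e$ and $1\le t\le T$, put
\[
U_t(a)=\sum_{g=1}^Mh(g-t)\,\kappa(a,e_g).
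\]
In period $t$, hill $g$ has height $1-(g-t)/M$ if $g>t$, and height $(t-g)/M$ if $g\le t$.

We construct attributes, not depending on $e$, for which $u_t=U_t/\Gamma$ is feasible with
\begin{equation}\label{eq:gamma}
\Gamma=(1+o(1))\frac{\ln T}{\pi}.
\end{equation}
The Gaussian kernel $\kappa$ is positive definite. So there is a map $\phi$ into a complex Hilbert space with $\langle\phi(a),\phi(b)\rangle=\kappa(a,b)$, where the inner product is conjugate linear in its first argument. Let $\zeta=\exp(2\pi i/M)$ and
\[
\phi_j(a)=M^{-1/2}\sum_{g=1}^M\zeta^{jg}\phi(\Pi^ga),\qquad 0\le j<M.
\]
Since $\kappa(\Pi a,\Pi b)=\kappa(a,b)$,
\begin{equation}\label{eq:fourier}
\langle\phi_j(a),\phi_j(b)\rangle=\sum_{g=1}^M\zeta^{jg}\kappa(a,\Pi^gb).
\end{equation}
For spread $a$ this gives $|\phi_j(a)|^2\le1+M\exp(-0.95p)\le1+1/M$.

Expand $h(g)=\sum_{j=0}^{M-1}\hat h_j\zeta^{jg}$. Then $0<\hat h_0<1/2$. The identity $h(g+1)-h(g)=\mathbf 1\{g\equiv0\}-1/M$ gives $\hat h_j(\zeta^j-1)=1/M$ for $j\ne0$. Hence
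\[
\sum_j|\hat h_j|=\hat h_0+\sum_{j=1}^{M-1}\frac1{2M\sin(\pi j/M)}=\frac{\ln M}\pi+O(1).
\]
Put $\Gamma=(1+1/M)\sum_j|\hat h_j|$, which satisfies (\ref{eq:gamma}), and define
\[
v_a=\Gamma^{-1/2}\big(|\hat h_j|^{1/2}\phi_j(a)\big)_j,\qquad y_t=\Gamma^{-1/2}\big(\hat h_j|\hat h_j|^{-1/2}\phi_j(e_t)\big)_j.
\]
Both vectors have norm at most one, because $a$ and $e_t$ are spread. By (\ref{eq:fourier}), $\langle v_a,y_t\rangle=U_t(a)/\Gamma$, which is real. Regard the space as a real Hilbert space by taking the real part of the inner product, and project $y_t$ onto the span of the finitely many $v_a$. This defines $\Env_T$ and shows that $u_t$ is feasible.

\smallskip
\emph{Step 3: the decoys.} Fix a GS rule $x$ and a period $2\le t\le T$. Let $e$ and $w$ be independent uniform unit vectors. In this step we do not condition on $e$ being spread.

Divide the shortest arc from $e_t$ to $w$ into $n$ equal pieces. Do the same with the shortest arc from $w$ to $e_g$, for each $g=t+1,\dots,M$. The division points $w_0,\dots,w_J$ form a tree with root $w_0=e_t$ and leaves $e_{t+1},\dots,e_M$. The leaves have depth $2n$, and $J\le nM$. Number the nodes in a fixed way so that parents precede their children. The endpoints of each arc are independent and uniform. So each pair $(w_j,w_{j^-})$ has an orthogonally invariant law, and its angle is at most $\pi/n$.

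Define
\[
z_j(a)=\langle a,w_j\rangle-\frac{14}{n^2}\operatorname{depth}(j),\qquad z=\max_jz_j,\qquad Z=\{a:z(a)=z_0(a)\}.
\]
To a score $s\le1$ assign the record $F(s)\in[0,1]^{t-1}$ with entries
\[
F_r(s)=\Gamma^{-1}h(t-r)\exp(p(s-1)),\qquad r=1,\dots,t-1.
\]
For $z'\in(-\infty,1]^A$, let $F\circ z'$ be the history with records $F(z'(a))$, and put $q(z')=x(F\circ z')$. Since $F$ is nondecreasing, $q$ satisfies GS.

The vector $q(z_j)$ depends on $w_j$ only. The inequality $z_j(a)>z_{j^-}(a)$ says that $\langle a,w_j\rangle-\langle a,w_{j^-}\rangle>14/n^2$. Apply Lemma \ref{rot} with $f_a=\langle a,\cdot\rangle$, $K=1$, $\alpha=\pi/n$ and $\lambda=1/n$, noting that $\pi^2+\pi<14$. Together with Lemma \ref{decoy}, this shows that the history $H'=F\circ z$ satisfies
\begin{equation}\label{eq:decoy}
\EE\,x(H')[A\setminus Z]\le nM\exp\Big(-\frac{d-1}{2n^2}\Big)\le n^{-2}.
\end{equation}

\smallskip
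\emph{Step 4: comparison with the actual history.} Suppose that $e$ is spread. Let $H=(u_1,\dots,u_{t-1})$ and
\[
B_t=\{a\in A:\langle a,e_g\rangle\ge0.9\text{ for some }g\text{ with }t<g\le M\}.
\]
If $a\in Z$ and $r<t$, then $\Gamma F_r(z(a))=h(t-r)\kappa(a,e_t)$. This is one of the nonnegative terms of $U_r(a)$. So $H'\le H$ on $Z$.

Now let $a\in B_t$, with $g$ as in the definition, and let $r<t$. Then $h(g-r)\le h(t-r)-1/M$. By (\ref{eq:cross}) and $h\le1$,
\[
U_r(a)\le\big(h(t-r)-M^{-1}+M^{-7}\big)\kappa(a,e_g)<h(t-r)\Big(1-\frac1{2M}\Big)\kappa(a,e_g).
\]
Since $e_g$ is a leaf, $z(a)\ge\langle a,e_g\rangle-28/n$. Since $28p/n\le1/(2M)$,
\[
\Gamma F_r(z(a))\ge h(t-r)\exp\Big(-\frac1{2M}\Big)\kappa(a,e_g)>U_r(a).
\]
So $H<H'$ on $B_t$. As $t\ge2$, records are nonempty, and therefore $B_t$ and $Z$ are disjoint. Lemma \ref{two} gives $x_t[B_t]\le x(H')[A\setminus Z]$. By (\ref{eq:decoy}),
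\begin{equation}\label{eq:avoid}
\EE\big(\mathbf 1\{e\text{ is spread}\}\,x_t[B_t]\big)\le n^{-2}.
\end{equation}

\smallskip
\emph{Step 5: the regret.} By (\ref{eq:spread}) and (\ref{eq:avoid}), there is a spread vector $e$ with $\sum_{t=2}^Tx_t[B_t]\le2T/n^2\le1$. Fix it.

We always have $U_t(a)\le2$. If $a\notin B_t$, the hills $g>t$ contribute at most $1/M$ to $U_t(a)$ by (\ref{eq:far}), and the hills $g\le t$ contribute at most $2T/M$. Counting the first period separately,
\[
\sum_{t=1}^T\langle x_t,U_t\rangle\le2+2+T\,\frac{2T+1}M=o(T).
\]
Let $a^*\in A$ be within distance $1/p$ of $e_{T+1}$. For every $t\le T$,
\[
U_t(a^*)\ge(1-T/M)\exp(-1/(2p))=1-o(1).
\]
The regret is thus at least $(1-o(1))T/\Gamma$. By (\ref{eq:gamma}) this is $(\pi-o(1))T/\ln T$.\qed

\subsection{Proof of Theorem \ref{main}ii)}
Let $r=1-(\ln T)/T$ and $\Lambda=\ln(T/\ln T)$. The numbers $\rho_k=r^k/(k\Lambda)$, $k\ge1$, sum to one. Their mean $\bar k=\sum_kk\rho_k$ is at most $T/(\Lambda\ln T)$.

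For an integer $s$, let $b_s$ maximize $\sum_{1\le j<s}\rho_{s-j}u_j(a)$ over $a$, with ties broken by a fixed order. In period $t$ the DM draws $k$ from $\rho$ and chooses $b_{t-k}$. This is a random utility rule in the sense of Proposition \ref{examples}i).

The probabilities that $k\ge t$ sum over $t$ to at most $\bar k$. So the DM earns at least $X-\bar k$, where
\[
X=\sum_{1\le s<t\le T}\rho_{t-s}\langle v_{b_s},y_t\rangle.
\]
By the definition of $b_t$, for every $a$,
\[
X':=\sum_{1\le s<t\le T}\rho_{t-s}\langle v_{b_t},y_s\rangle\ge\sum_{1\le s<t\le T}\rho_{t-s}u_s(a)\ge\theta_T(a)-\bar k.
\]
The difference $X-X'$ is a bilinear form in the sequences $(v_{b_s})$ and $(y_t)$. Its matrix is the Toeplitz matrix with entries $\operatorname{sign}(t-s)\rho_{|t-s|}$ and zero diagonal. The norm of this matrix is at most the supremum of its symbol,
\[
\sup_\omega\Big|2\sum_k\rho_k\sin k\omega\Big|=\frac2\Lambda\sup_\omega\big|\arg(1-r\exp(i\omega))\big|\le\frac\pi\Lambda.
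\]
Applying this to each attribute and using Cauchy--Schwarz gives $|X-X'|\le\pi T/\Lambda$. The regret is at most $\pi T/\Lambda+2\bar k$.\qed

\subsection{Proof of Proposition \ref{robust}}
i) For each $t$, Steps 3 and 4 use GS at most $nM+2$ times, each time for a set of alternatives with unchanged records. So the bound (\ref{eq:avoid}) increases by at most $(nM+2)T^{-3}=o(1)$. Step 5 then gives $\sum_tx_t[B_t]=o(T)$, which suffices.

ii) Let $m=2nM$ and $L=4p$. Let $\mathcal U_T$ be the compact set of all $u\in[0,1]^A$ for which there are unit vectors $\xi_1,\dots,\xi_m\in\RR^d$ with
\[
|u(a)-u(b)|\le L\max_i|\langle a-b,\xi_i\rangle|\qquad\text{for all }a,b\in A.
\]
We have $|\kappa(a,e)-\kappa(b,e)|\le p(\kappa(a,e)+\kappa(b,e))|\langle a-b,e\rangle|$, and each $F_r$ is $p$-Lipschitz. So the payoffs $u_t$, and those in the histories $F\circ z_j$, $H'$ and $\min\{H,H'\}$, all lie in $\mathcal U_T$: take the $e_g$ and the $w_j$ as the unit vectors. The proof of the lower bound uses no other histories.

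For the upper bound we use the following result of \cite{RST}. Suppose that for every $\delta>0$, each complete binary tree of depth $T$ labeled by elements of $\mathcal U_T$ admits at most $\mathcal N(\delta)$ real-labeled trees with this property: for every path and every $a$, one of them is within $\delta$ of $u(a)$ at every node $u$ of the path. Then the minimax regret is at most
\begin{equation}\label{eq:dudley}
C\sqrt T\Big(1+\int_{T^{-1/2}}^1\sqrt{\ln\mathcal N(\delta)}\,d\delta\Big).
\end{equation}

We build these trees with the perceptron algorithm. Fix vectors $\xi_i$ for each node, and put $\beta=\delta/(2L)$. Given a path and $a$, start from $o=0\in\RR^d$. At each node, as long as some $i$ has $|\langle a-o,\xi_i\rangle|>\beta$, replace $o$ by $o\pm\beta\xi_i$, with the sign of $\langle a-o,\xi_i\rangle$. Each update lowers $|a-o|^2$ by more than $\beta^2$, so there are at most $\beta^{-2}$ updates along the path.

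Conversely, a list of at most $\beta^{-2}$ triples (period, index, sign) determines a vector $o$ at every node, after that node's updates. Label the node by $u(b)$ for a fixed choice of $b\in A$ with $\max_i|\langle b-o,\xi_i\rangle|\le\beta$, or by $0$ if there is no such $b$. The list generated by $a$ gives an error of at most $2L\beta=\delta$ along the path. Hence $\ln\mathcal N(\delta)\le(2L/\delta)^2\ln(2mT+1)$, and (\ref{eq:dudley}) is $O(\sqrt T\ln^{5/2}T)$.\qed

\subsection{Proof of Theorem \ref{score}i)}

\emph{Step 1: the environment.} For every large $d$ there is a symmetric doubly stochastic $d\times d$ matrix $P$, with at most $C$ nonzero entries per row, such that $\|P-\mathbf 1\mathbf 1^\top/d\|\le1/100$. One may take the normalized adjacency matrix of a suitable regular graph of large constant degree \cite{Friedman}.

Let $A=\{\pm d^{-1/2}\}^d\cup\{0\}$, and
\[
v_a=2^{-1/2}\Big(a,\ \big(\sqrt{dP_{jk}}\,a_ja_k\big)_{(j,k):P_{jk}>0}\Big).
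\]
Then $|v_a|\le1$ and $D=O(d)$. For a unit vector $e$ with coordinates $e^j$, put
\[
\ell_e(a)=\langle a,e\rangle,\qquad Q_e(a)=d\sum_{j,k}P_{jk}a_ja_ke^je^k.
\]
The vector $b=\sqrt d\,(a_je^j)_j$ has norm at most one, and $Q_e(a)=b^\top Pb$. Hence
\begin{equation}\label{eq:Q}
|Q_e|\le1,\qquad|Q_e-\ell_e^2|\le1/100.
\end{equation}
As a function of $e$, $Q_e(a)$ is a quadratic form whose matrix has norm at most one.

Call $e$ \emph{good} if $d\sum_j(e^j)^4\le6$. For uniform $e$ this quantity has mean at most $3$, so $e$ is good with probability at least $1/2$. The payoffs $\pm\ell_e/4$ are always feasible. For good $e$ so is $Q_e/4$, because $d\sum_{j,k}P_{jk}(e^je^k)^2\le6$. For good $e$, H\"older's inequality also gives $\max_a\ell_e(a)=d^{-1/2}\sum_j|e^j|\ge6^{-1/2}$.

Multiply all payoffs by $4$ and rescale the arguments of the maps $q_t$ accordingly. Let $R=4\Reg_T$. Taking $e\in A\setminus\{0\}$ and one of the payoffs $\pm\ell_e$, followed by zeros, shows that $R\ge1$. Define
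\[
\lambda=\sqrt{\frac{6\ln d}{d-1}},\qquad\varepsilon=\frac{3\pi^2}d+3\pi\lambda,\qquad\tau=\lceil50R\rceil+200,\qquad S=\lceil40\tau\varepsilon\rceil.
\]
Then $\tau\le251R$. For large $d$ we have $40\varepsilon\le1/200$, so $S\le\tau/100$. If $\tau>T/6$, then $R\ge cT$ and we are done. Assume $\tau\le T/6$, and let $I=\{2\tau+1,\dots,T-\tau\}$. Then $|I|\ge T/2$.

For a period $t$ and integers $i,\sigma$, let $\EE_{t,i,\sigma}$ denote expectation when $e$ is uniform on the good vectors and $a$ is drawn from $q_t(iQ_e+\sigma\ell_e)$.

\smallskip
\emph{Step 2: the DM follows the higher of two hills.} We claim that for all $t$ and all $0\le i<\tau$,
\begin{equation}\label{eq:follow}
\EE_{t,i,S}\,\ell_e(a)\ge\EE_{t,i,S}\,\ell_e(a)^2-1/20.
\end{equation}
Let $e$ be uniform on the whole sphere. Divide a uniformly chosen half great circle from $e$ to $-e$ into $d$ equal arcs, with division points $w_0=e,\dots,w_d=-e$. Put
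\[
f_a(w)=iQ_w(a)+S\ell_w(a),\qquad z_j(a)=f_a(w_j)-j\tau\varepsilon/d,\qquad j^-=j-1.
\]
Lemma \ref{rot} applies with $K=3\tau$ and $\alpha=\pi/d$, and $K(\alpha^2+\alpha\lambda)=\tau\varepsilon/d$. By Lemma \ref{decoy},
\[
\EE\,q_t(z_0)[A\setminus Z]\le d\cdot d^{-3}=d^{-2}.
\]
On $Z$ we have $z_0\ge z_d$. Since $Q_{-e}=Q_e$ and $\ell_{-e}=-\ell_e$, this says that $\ell_e(a)\ge-\tau\varepsilon/(2S)\ge-1/80$. Conditioning on $e$ being good at most doubles the probability of $A\setminus Z$. So under $\EE_{t,i,S}$ the negative part of $\ell_e(a)$ has mean at most $1/80+2d^{-2}\le1/40$. As $|\ell_e|\ge\ell_e^2$, (\ref{eq:follow}) follows.

\smallskip
\emph{Step 3: low regret forces the DM onto the hills.} Draw a uniform good $e$ and an independent uniform $t_0\in I$. Use the payoff $\ell_e$ in periods $1,\dots,S$, the payoff $Q_e$ in periods $t_0,\dots,t_0+\tau-1$, and zero otherwise. By (\ref{eq:Q}), the best alternative earns at least $\tau(1/6-1/100)$. Therefore
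\[
\frac1{\tau|I|}\sum_{i=0}^{\tau-1}\sum_{t_0\in I}\EE_{t_0+i,i,S}\,Q_e(a)\ge\frac16-\frac1{100}-\frac{R+S}\tau\ge\frac16-\frac4{100}.
\]
By (\ref{eq:Q}) again, there is an $i<\tau$ for which the average of $\EE_{t,i,S}\,\ell_e(a)^2$ over $t\in I+i$ is at least $1/10$. Fix this $i$ and put $m_t(\sigma)=\EE_{t,i,\sigma}\,\ell_e(a)$. By (\ref{eq:follow}),
\begin{equation}\label{eq:mean}
\sum_{t\in I+i}m_t(S)\ge|I|/20\ge T/40.
\end{equation}
The symmetry $e\mapsto-e$ gives $m_t(-S)=-m_t(S)$.

\smallskip
\emph{Step 4: oscillation.} Draw a uniform good $e$. Independently, draw $(\sigma,\sigma')$ uniformly from the $4S$ ordered pairs of adjacent integers in $[-S,S]$. Use the first $i+|\sigma|\le2\tau$ periods to bring the cumulative payoff to $iQ_e+\sigma\ell_e$. During the periods in $I+i$, use the payoffs $\pm\ell_e$ to move the coefficient of $\ell_e$ back and forth between $\sigma$ and $\sigma'$. Use zero payoffs in all other periods.

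In each period $t\in I+i$, the current and the next coefficient form a uniform ordered pair of adjacent integers. So the DM's expected payoff in that period is
\[
\frac1{4S}\sum_{k=-S}^{S-1}\big(m_t(k)-m_t(k+1)\big)=-\frac{m_t(S)}{2S}.
\]
She earns at most $2\tau$ in the initial periods, and the alternative $0$ earns zero. By (\ref{eq:mean}), $R\ge T/(80S)-2\tau$. Since $\tau\le251R$ and $S\le1+40\tau\varepsilon$, we get $T\le CR(1+R\varepsilon)$. Hence $R\ge c\min\{T,\sqrt{T/\varepsilon}\}$. Finally, $\varepsilon=O(\sqrt{(\ln d)/d})$.\qed

\subsection{Proof of Theorem \ref{score}ii)}
We recall the standard argument \cite{KV,ALST}. Let $\omega=\min\{D,2\ln N\}^{1/2}$, so that $\EE\max_a\langle v_a,\gamma\rangle\le\omega$. Let $a_t$ maximize $\langle v_a,Y_t+\eta\gamma\rangle$, where $Y_t=y_1+\dots+y_t$. By induction on $T$, for every $a$,
\[
\eta\langle v_{a_0},\gamma\rangle+\sum_{t=1}^Tu_t(a_t)\ge\eta\langle v_a,\gamma\rangle+\theta_T(a).
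\]
Hence $\sum_t\EE u_t(a_t)\ge\max_a\theta_T(a)-\eta\omega$. In period $t$ the SSA plays the law of $a_{t-1}$. By Pinsker's inequality, the laws of $Y_t+\eta\gamma$ and $Y_{t-1}+\eta\gamma$ are within $1/(2\eta)$ in total variation. So $\EE u_t(a_t)-\EE u_t(a_{t-1})\le1/\eta$. The regret is at most $\eta\omega+T/\eta$, and we take $\eta=\sqrt{T/\omega}$.\qed

\subsection{Proof of Corollary \ref{hannan}}
Place the environments of Theorem \ref{score}i), one for each large $d$, in mutually orthogonal subspaces of $\ell^2$. Let $A$ be the disjoint union of these blocks. The convex hull of each block is compact and contains zero. A vector is a mean attribute vector exactly when it is a sum of components in the blocks whose gauges add up to at most one. This set is closed and convex. So (\ref{eq:ftrl}) is well defined, and with $\eta=\sqrt t$ in period $t$ it has regret $O(\sqrt T)$ by the argument for Proposition \ref{ftrl}.

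Fix a GS score-based rule, and suppose that $T'$ payoff vectors have been chosen. Take $T$ much larger than $T'$, and take $d$ with $d/\ln d\ge T^2$. Payoff vectors of block $d$ give zero to every alternative outside that block. Merge these alternatives with the alternative $0$ of block $d$, by giving them all the same score increments and adding their choice probabilities. The continuation of the rule after period $T'$ is then a GS score-based rule on block $d$.

By Theorem \ref{score}i), some continuation of length $T$ gives this rule regret at least $cT/2$. The regret over all $T'+T$ periods is then at least $cT/2-2T'$, which exceeds $c(T'+T)/4$ when $T$ is large. Repeating the construction gives one infinite feasible sequence along which average regret exceeds $c/4$ infinitely often.\qed

\end{document}
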